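# The Space and Time Cost of Collecting Unreachable Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiversion garbage collector usually keeps every version that was current at the timestamp of an open snapshot. An ordinary garbage collector keeps only what the program can still reach. We study what it costs to hold a multiversion heap with $P$ open snapshots to the second standard.

Our first lower bound is unconditional. It covers every scheme that treats stored values as opaque and leaves the pointers held by queries to an underlying tracing or reference-counting collector. However much time it spends, such a scheme can be forced to occupy $\Omega(P)$ times the currently reachable space, which is no better than copying the heap at every snapshot. This bound uses heaps of size $P^{O(P)}$. On heaps of size polynomial in $P$, the factor is $\Omega(\sqrt P)$, and it is $\Omega(P)$ if operations take constant amortized time.

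Our second lower bound lets the collector see every pointer and compares it only with the peak reachable space. Under the $k$-Cycle Hypothesis, if values are stored verbatim, the product of the space factor and the time per operation cannot be $O(P^{1-\varepsilon})$.

We give a sequential collector that attains the product $O(P)$, apart from a binary search per snapshot read. With constant amortized collection time, its peak space is within a constant factor of both timestamp-based collection and ideal path copying. On heaps of bounded treewidth, $O(\log P)$ amortized time suffices for space proportional to the peak reachable size.

## 1 Introduction

Multiversioning lets a query read a frozen view of a data structure while updates continue. The price is memory, since overwritten values must be kept for the queries that may still read them. Ben-David, Blelloch, Fatourou, Ruppert, Sun and Wei [7] showed how to bound both the space and the time of multiversion garbage collection (MVGC). Their wait-free scheme spends constant time per version on average. Its space is proportional to the peak number of *needed* versions, plus an additive term.

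Need is defined there by timestamps: a version is needed if it belonged to the data structure when some active query took its snapshot. However, a query that has descended into one subtree, or passed most of a list, can no longer reach most of its snapshot. We call a version *live* if some pointer that the program still holds leads to it, when the heap is read at that pointer's timestamp. This is the usual criterion of garbage collection. With $P$ open snapshots, the peak number of needed versions can exceed the peak number of live ones by a factor of $\Theta(P)$. For example, each query may pause at a leaf while the whole tree is rewritten.

Path copying has the opposite behaviour. An ordinary collector reclaims whatever the queries leave behind, but an update duplicates the ancestors of the updated node, which can also cost a factor of $\Theta(P)$. We ask whether a general scheme can both share unchanged nodes and reclaim unreachable versions efficiently. We prove two negative answers, and then show what can be achieved.

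We first consider schemes that rely on a *host* collector. Such a scheme arranges its data in any pointer structure it likes, and is told when snapshots open and close. Only the host sees when a query lets go of a pointer. This class includes version lists with range tracking, path copying, and the persistence transformations of Driscoll et al. [12]. We prove that, if stored values are opaque, every such scheme can be made to occupy $\Omega(P)$ times the currently live space (Theorem 4). The bound holds with unlimited time, and making a full copy for each snapshot matches it. It needs exponentially large heaps. On heaps of polynomial size, a scheme with space factor $\sigma$ and amortized time $t$ has $\sigma\cdot\min\{\sigma,t\}=\Omega(P)$. A polynomial factor remains even in comparison with the peak live space.

A dedicated collector that is told about every pointer escapes this argument, but faces a computational obstacle. Suppose it stores values verbatim, uses $P^\alpha$ times the peak live space, and takes $P^\beta$ time per operation, where $\alpha+\beta<1$. Then it yields a truly subquadratic algorithm for testing whether any of $m$ given pairs is connected in a DAG with $m$ edges. This would refute the $k$-Cycle Hypothesis (Theorem 6). For collectors that may encode values arbitrarily, the same holds when $2\alpha+\beta<1$.

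We match the first of these trade-offs (Theorem 7). At its constant-time end, our collector meets the timestamp-based and path-copying space bounds simultaneously. It handles cycles and does not ask the data structure to retire its nodes. Finally, if the heap has bounded treewidth, as lists and search trees do, the time needed for a constant space factor drops from $O(P)$ to $O(\log P)$ (Theorem 8).

The lower bounds use executions in which individual operations do not overlap, so they also apply to concurrent schemes. Our algorithms are sequential and amortized, and we do not give wait-free versions. We also leave a gap between $\sqrt P$ and $P$ for hosted schemes with unlimited time on heaps of polynomial size. Complete proofs are in the appendices.

## 2 Related Work

**Multiversion Garbage Collection.** Intermediate versions are reclaimed by timestamp in [7, 11, 18, 19, 23]. HANA [18] also uses knowledge of which tables a query may access, a coarse form of reachability. SMV [20] leaves the disposal of versions to the host collector. Ben-David, Blelloch, Sun and Wei [8] obtain precise collection for purely functional data structures, where precision refers to the path-copied representation.

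Two earlier impossibility results concern transactional memory. Perelman, Fan and Keidar [21] rule out online optimality in the number of retained versions. Kuznetsov and Ravi [17] show that wait-free read-only transactions with invisible reads force unboundedly many values to be kept. Neither result concerns reachability through the stored data.

**Persistence and Reachability.** Driscoll et al. [12] make linked structures of bounded in-degree persistent, with space charged to the number of updates. Allain et al. [2] provide snapshots of mutable references on a garbage-collected host. Asking for space proportional to reachable data follows Appel's notion of safety for space [5]. Prolog collectors trace the older states saved for backtracking, and exploit the fact that a variable is bound only once [6]. We know of no earlier lower bound for reachability-based collection of multiversion heaps with mutable fields.

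**Techniques.** Lemma 9 is a counting argument of the kind used for rectifier networks [16]. The additional step in our proof shows that different snapshots cannot use the same network. The reduction in Section 5 builds on the edge-toggling reductions for dynamic reachability of Abboud and Vassilevska Williams [1]. It must also extract an answer from a collector that promises only a loose space bound. We compute node lifetimes by the method of the Merlin algorithm [15]. Our treewidth algorithm combines Eppstein's offline divide and conquer [13] with protrusion decompositions [10] and reachability-preserving minors [14].

## 3 Preliminaries

Time is the number of operations performed so far. A *node* has an immutable *payload* and two pointer fields, which are initially null. Larger records can be encoded as chains of nodes.

**Definition 1 (Multiversion Heap).** The client of a multiversion heap holds two kinds of *references*. A *handle* names a node, and its time is always the present. A *cursor* $(x,\tau)$ names node $x$ at time $\tau$. The operations are as follows.

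- `alloc(a)` returns a handle to a new node with payload `a`.
- `write(h,f,h')` sets field `f` of the node with handle `h` to the node with handle `h'`, or to null.
- `read(r,f)` reads field `f` as of the time of reference `r`, and returns null or a new reference of the same kind and time. `payload(r)` returns the payload.
- `snapshot(h)` opens a snapshot at the present time $\tau$ and returns the cursor $(x,\tau)$, where $x$ is the node with handle `h`.
- `drop(r)` gives up a reference. `close(τ)` closes a snapshot that has no remaining cursors.

At most $P\ge2$ snapshots are open at once.

Each `alloc` creates two *versions*, one per field, and each `write` creates one. A version is *current* until its field is next written. A node is *attached* while it is reachable from a handle. Since cursors cannot be turned into handles, the times at which a node is attached form an interval. The *active times* are the present and the times of the open snapshots.

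**Definition 2 (Space Measures).** A *view* is a pair $(x,\tau)$ such that, in the heap as of time $\tau$, node $x$ is reachable from a held reference with time $\tau$. Let $\rho$ be one plus the number of held references and open snapshots.

- A version of a field of $x$ is *live* if it was current at $\tau$ for some view $(x,\tau)$. Let $\Lambda$ be $\rho$ plus the number of live versions.
- A version is *needed* if, at some active time, it was current and its node was attached. Let $H$ be $\rho$ plus the number of needed versions.
- Views $(x,\tau)$ and $(x,\tau')$ with $\tau\le\tau'$ are *equivalent* if no node reachable from $x$ at time $\tau$ is written between $\tau$ and $\tau'$. Let $F$ be $\rho$ plus the number of equivalence classes.

A star, as in $\Lambda^*$, denotes the maximum over the execution.

Thus $H$ corresponds to the measure of [7] when every node is retired as early as possible. The measure $F$ describes ideal path copying, which duplicates a node only if something below it has changed. A version that ceases to be live never becomes live again. Since there are at most $P+1$ active times,
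$$\Lambda\le H\le (P+1)\Lambda^*\qquad\text{and}\qquad \Lambda/2\le F\le(P+1)\Lambda .$$

We consider deterministic implementations. An implementation has *blow-up* $\sigma\ge1$ if its space after every operation is at most $\sigma\Lambda$. It has *peak blow-up* $\sigma$ if its space is at most $\sigma\Lambda^*$, which is a weaker requirement.

## 4 Leaving Reachability to the Host Collector

We first define the schemes to which the unconditional bound applies.

**Definition 3 (Hosted Implementation).** The memory of a hosted implementation consists of *cells*, one of which is the *root*. A cell has two slots, each holding a pointer to a cell, a payload, or nothing. Every reference given to the client points to a cell.

1. Payloads are opaque. They can be copied between slots, but cannot be inspected or reconstructed.
2. The implementation is told of every operation except the dropping of a cursor, and its behaviour does not depend on such drops.
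3. The host reclaims the cells that are unreachable from the root and the held references. The *space* is the number of remaining cells.

The implementation may use unlimited computation, and may remember everything except payloads at no charge.

Larger objects can be built from cells at proportional cost. A scheme that frees memory explicitly, on the basis of timestamps and retirements, is modelled by keeping its memory reachable from the root until it is freed. Condition 2 excludes weak pointers and finalizers, which reveal drops. Section 5 covers schemes that learn of drops.

**The Gadget.** Let $d\ge40$ and $\delta=d^{14}$, and let $\pi_1,\dots,\pi_d$ be the permutations of $\{1,\dots,\delta\}$ supplied by Lemma 9. The client allocates $\delta$ nodes called *ports*. It builds $\delta$ *hubs*, where hub $i$ is a chain of $d$ nodes whose $k$th node also points to port $\pi_k(i)$. A further chain, the *spine*, points to the first node of every hub.

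The client then performs $K\le d$ *rounds*. Round $r$ has a parameter $z_r\ge1$ and three steps.

1. For each port, allocate a chain of $z_r$ nodes with fresh payloads, called a *parcel*, and write it into the port's first field.
2. Take a snapshot at the head of the spine.
3. Walk along the spine in that snapshot, obtaining one *hub cursor* for the first node of each hub. Drop the spine cursors.

Finally, the client drops all its handles. The snapshots stay open. The client may drop any of the hub cursors as soon as it receives them, and the implementation cannot tell which ones it keeps.

**Theorem 4.** *Every hosted implementation satisfies the following.*

*(a) Its blow-up is $\Omega(P)$, regardless of its running time, on executions of $P^{O(P)}$ operations. Blow-up $O(P)$ is achievable.*

*(b) If it has blow-up $\sigma$ and allocates at most $t$ cells per operation on average, on executions of $O(P^{15})$ operations, then $\sigma\cdot\min\{\sigma,t\}=\Omega(P)$.*

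*(c) Its peak blow-up is $\Omega(P^{1/30})$, regardless of its running time, on executions of $O(P^2)$ operations.*

The proof, in Appendix A, compares two choices of the client. If one hub cursor is kept, little is live, so that cursor must reach its own parcels and few others. Wiring the cursors of one round this selectively takes $\Omega(\delta d)$ cells. If all hub cursors are kept, the hubs are counted only once in $\Lambda$, so the rounds can afford their wiring only by sharing it. Shared wiring, however, lets a cursor reach the parcels of other rounds. In (a), parcels grow so quickly that earlier rounds cannot afford to reach those of later ones.

## 5 Identifying Dead Versions When Every Cursor Is Known

We now allow any word-RAM implementation, with words of logarithmic length, and report every drop to it. Such an implementation is *verbatim* if the payload of each node with a live version occurs as a word in its memory.

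The *pair reachability* problem gives a DAG with $O(m)$ vertices and edges, together with $m$ pairs $(u_i,v_i)$. It asks whether some $u_i$ reaches its $v_i$. One search per pair takes $O(m^2)$ time in total. The following hypothesis, used for example in [4], implies that this exponent cannot be improved.

**Hypothesis 5 ($k$-Cycle).** For every $\varepsilon>0$ there is a $k$ such that no randomized algorithm detects a $k$-cycle in a directed graph with $m$ edges in $O(m^{2-\varepsilon})$ time.

We turn pair reachability into a question about garbage. Store each vertex as a node whose first field starts its adjacency chain and whose second field is spare. Keep a handle to every vertex. To *test* a set of pairs, allocate a parcel of $m$ nodes. For each pair $(u,v)$ in the set, write the parcel into the spare field of $v$, take a snapshot at $u$ and keep its cursor, and reset the field to null. Then drop the handles to the parcel. The parcel remains live exactly when some pair in the set is connected.

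**Theorem 6.** *Let $\alpha,\beta\ge0$. Suppose an implementation, given $P$, executes any $N$ operations in time $\tilde O(P^\beta N)+P^{O(1)}$ and space $\tilde O(P^\alpha\Lambda^*)+P^{O(1)}$, where $\tilde O$ hides factors polylogarithmic in $N$. Suppose also that either*

*(a) the implementation is verbatim and $\alpha+\beta<1$, or*

*(b) $2\alpha+\beta<1$.*

*Then pair reachability has a randomized $O(m^{2-\varepsilon})$-time algorithm for some $\varepsilon>0$, and Hypothesis 5 is false.*

The proof is in Appendix B. In (a), the implementation must discard most of the parcels from a series of tests, and each discarded parcel eliminates a set of pairs. In (b), we cannot see what was discarded, so we repeat one test with incompressible parcels and watch the space.

The heap in these executions is acyclic, and each snapshot has a single cursor. No read is performed through a cursor, so the theorem holds however slow such reads are.

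## 6 Collecting Versions by Reachability

### 6.1 Collector Implementation

Each field keeps its stored versions in an array sorted by time, together with the interval in which each was current. A handle reads the last entry, and a cursor uses binary search. A node's record is kept while a reference or stored version involves it. The *size* of the store is $\rho$ plus the number of stored versions.

The execution is divided into *phases* of $\lambda$ operations, where initially $\lambda=1$. No version is discarded during a phase. At its end, the collector takes three steps.

1. **Retire.** For each node that became detached during the phase, compute the last time it was attached, and cut off the intervals of its versions at that time. Discard every version whose interval contains no active time.
2. **Trace.** Run one of the marking procedures below. If it completes, discard all unmarked versions.
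3. **Resize.** Compact the store. Renumber the active times consecutively, and replace each interval by the range of active times it contains. Set $\lambda$ to the larger of $\lambda$ and the size.

**Marking by a Sweep.** Visit the active times in increasing order, maintaining a set of *clean* nodes, initially empty. On moving to the next time, find the versions whose intervals have just ended. If such a version belongs to a clean node, make that node unclean, and propagate the change backwards along the pointers of clean nodes. Then search forwards from the references with the new time, stopping at clean nodes. Make each visited node clean and mark its two versions for that time. Given a parameter $t\ge1$, abandon the sweep if it performs more than $t\lambda$ cleanings.

**Marking by Divide and Conquer.** Regard each stored version as an edge from its node to its target, present throughout its interval. A null target is a new leaf. For a range $I$ of active times, an edge is *permanent* if it is present throughout $I$, and *temporary* if it is present in only part of $I$. The *terminals* are the endpoints of temporary edges and the nodes of references with times in $I$.

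If $I$ has more than one element, compress the permanent edges while preserving reachability between terminals (Lemma 14). Then recurse on the two halves of $I$ to find the live temporary edges. In all cases, finish by searching the uncompressed permanent edges from the references and from the heads of live temporary edges.

### 6.2 Properties of the Implementation

The following bounds exclude the binary search made by each read through a cursor. They are proved in Appendix C.

**Theorem 7.** *For every $t\ge1$, the sequential collector with the sweep takes $O(t)$ amortized time per operation and uses space*
$$O\big(\min\{H^*,\ \Lambda^*+F^*/t\}\big).$$
*In particular, its peak blow-up is $O(1+P/t)$.*

The sweep cleans a node at most once per equivalence class of its views. It therefore does the work of tracing the path-copied heap without ever building it. The collector is verbatim, so taking $t=P^\beta$ shows that the condition $\alpha+\beta<1$ in Theorem 6(a) is tight.

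**Theorem 8.** *Fix $w\ge1$. Suppose that, at all times, the undirected graph of attached nodes and their pointers has treewidth at most $w$. Then the sequential collector with divide and conquer takes $O(\log P)$ amortized time per operation and uses $O(\Lambda^*)$ space. The constants depend on $w$.*

The assumption covers doubly-linked lists, and search trees with parent pointers and linked leaves. It concerns each state separately, so the union of the snapshots may have large treewidth.

## A Space Bounds for Hosted Implementations

This appendix proves Theorem 4, first for one round and then for many.

### A.1 The Cost of One Round

A *network* is a directed graph of out-degree at most two with $\delta$ numbered sources and $\delta$ numbered sinks. Its other vertices are *inner*. It *serves* $\pi_1,\dots,\pi_d$ if each source $i$ reaches the sinks $\pi_1(i),\dots,\pi_d(i)$ and reaches at most $\sqrt\delta$ sinks in all.

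**Lemma 9.** *For $d\ge40$ and $\delta=d^{14}$, there are permutations $\pi_1,\dots,\pi_d$ such that every network serving them has more than $\delta d/10$ inner vertices.*

*Proof.* By padding, it suffices to consider networks with exactly $\lfloor\delta d/10\rfloor$ inner vertices. Such a network has at most $\delta d/8$ non-sink vertices. Each of their two possible edges has at most $\delta d$ choices, including being absent. So there are at most $(\delta d)^{\delta d/4}\le\delta^{0.3\delta d}$ such networks.

Each network allows at most $\sqrt\delta$ values for each $\pi_k(i)$, so it serves at most $\delta^{0.5\delta d}$ tuples of permutations. The number of tuples is $(\delta!)^d\ge(\delta/e)^{\delta d}>\delta^{0.8\delta d}$. ∎

Consider an execution that builds one or more gadgets and keeps every hub cursor, and fix its final memory. We say that a cursor *reaches* a cell if there is a path to that cell from the cursor's cell or from the root. It reaches a payload if it reaches a cell holding it.

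Hub cursors are never passed to a reported operation. Hence, had the client kept only a nonempty set $U$ of them, the final space would be the number of cells reached by $U$. Taking $U$ to be a single cursor shows that the cursor for hub $i$ in round $r$ reaches every payload of the round-$r$ parcels at ports $\pi_1(i),\dots,\pi_d(i)$. Otherwise the host would reclaim every copy of a payload that the client can still request.

Fix a round $r$ of a gadget, and choose one *representative* payload from each of its $\delta$ parcels. Let $E$ be a set of hub cursors from other rounds of that gadget. The *leak* from $E$ is the sum, over $c\in E$, of the number of representatives that $c$ reaches.

**Lemma 10.** *Suppose each hub cursor of the gadget reaches at most $d^2$ of the gadget's payloads, and the leak from $E$ is at most $\delta d/40$. Then more than $\delta d/20$ cells are reached by a hub cursor of round $r$ and by no cursor in $E$.*

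*Proof.* Let $X$ be the set of these cells. Call a representative *popular* if more than $d^2$ cursors in $E$ reach it. There are at most $\delta/(40d)$ popular representatives. We build a network whose sink $j$ is the representative at port $j$.

1. Give source $i$ edges to the root and to the cell of the round-$r$ cursor for hub $i$.
2. Include the cells of $X$, with their pointers as edges. A slot holding an unpopular representative becomes an edge to its sink. Other payloads are ignored.
3. For each $c\in E$, add a *list* of the unpopular representatives that $c$ reaches. This is a chain with one inner vertex per representative, pointing to its sink.
4. Consider each edge from step 1 or 2 that leads to a cell $u\notin X$. Some $c\in E$ reaches $u$. If there is a path from $u$ to an unpopular representative in the original memory, redirect the edge to the head of the list of $c$. Otherwise delete it.
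5. For each $(i,k)$ such that sink $\pi_k(i)$ is popular, insert a vertex pointing to that sink into the first outgoing slot of source $i$. The new vertex also points to the slot's previous target, if any.

Step 3 adds at most $\delta d/40$ vertices. Each sink equals $\pi_k(i)$ for exactly $d$ pairs $(i,k)$, so step 5 adds at most $\delta/40$. The network therefore has at most $|X|+\delta d/20$ inner vertices.

Source $i$ reaches each popular sink $\pi_k(i)$ by step 5. For an unpopular one, take a path to that representative in the original memory. Either the path stays in $X$, or its first edge leaving $X$ was redirected to a list containing the representative.

Every list reached by source $i$ contains an unpopular representative that its cursor originally reached. There are at most $d^2$ such representatives, each lies in at most $d^2$ lists, and each list has at most $d^2$ entries. Thus the source reaches at most $d^6+d^2+d\le d^7=\sqrt\delta$ sinks. The network serves the permutations, and Lemma 9 gives $|X|>\delta d/20$. ∎

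### A.2 The Cost of Many Rounds

**Lemma 11.** *Suppose a gadget has $K$ rounds with all $z_r=1$, and each of its hub cursors reaches at most $sd$ of its payloads, where $1\le s\le d$. Then its hub cursors together reach at least $K\delta d/(3200s)$ cells.*

*Proof.* Choose each round independently with probability $q=1/(80s)$. For a chosen round $r$, let $E_r$ consist of the hub cursors of all other chosen rounds. Call $r$ *good* if the leak from $E_r$ into $r$ is at most $\delta d/40$.

The cursors of one round leak at most $s\delta d$ into all other rounds together. The expected total leak into chosen rounds is therefore at most $q^2Ks\delta d$. So the expected number of chosen rounds that are not good is at most $40q^2Ks=qK/2$.

Some choice thus has at least $qK/2=K/(160s)$ good rounds. Lemma 10 gives more than $\delta d/20$ cells for each, and these sets of cells are disjoint. ∎

**Proof of Theorem 4.** We use two estimates for an execution that builds a single gadget.

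If only one hub cursor of round $r$ is kept, at most $2d+dz_r\le3dz_r$ nodes have a view. Then $\Lambda\le6dz_r+K+2\le8dz_r$. A cell holds at most two payloads, so blow-up $\sigma$ implies that
$$\text{each hub cursor of round } r \text{ reaches at most } 16\sigma dz_r \text{ payloads.}\tag{1}$$

If $\sum_r z_r\le d$, the gadget takes $O(\delta d)$ operations to build. Hence
$$\Lambda^*=O(\delta d),\text{ even if all hub cursors are kept.}\tag{2}$$

*(a)* Assume $\sigma\le P$, since otherwise there is nothing to prove. Take $K=P$, $z=1280P$, $z_r=z^r$ and $d=z^{P+1}$. Then (2) applies, and by (1) each hub cursor reaches at most $d^2$ payloads.

Fix $r$, and let $E$ consist of the hub cursors of all earlier rounds. For each $k\le z^r$, we may use the $k$th payload of every round-$r$ parcel as its representative. By (1), the leaks for these $z^r$ choices sum to at most
$$\sum_{r'<r}16\sigma\delta d\,z^{r'}\le32\sigma\delta d\,z^{r-1}.$$
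Some choice therefore has leak at most $32\sigma\delta d/z\le\delta d/40$. By Lemma 10, round $r$ reaches more than $\delta d/20$ cells that no earlier round reaches. Keeping all cursors thus occupies more than $P\delta d/20$ cells, and (2) gives $\sigma=\Omega(P)$.

For the upper bound, store the present heap directly, and let `snapshot` copy everything reachable from its argument. This uses $O(1)$ cells per view, plus the root, and there are at most $(P+1)\Lambda$ views.

*(b)* Take $K=P$, $d=\max\{P,40\}$ and all $z_r=1$. We may assume $16\sigma\le d$. By (1) and Lemma 11, keeping all cursors occupies $\Omega(P\delta d/\sigma)$ cells. This number is $O(\sigma\delta d)$ by (2). It is also $O(t\delta d)$, because there are $O(\delta d)$ operations.

*(c)* Let $\sigma$ now denote the peak blow-up. For large $P$, take $K=d=\lfloor P^{1/15}\rfloor$ and all $z_r=1$. Build $\delta$ separate gadgets, one after another. This opens $\delta d\le P$ snapshots and takes $O(\delta^2d)=O(P^2)$ operations.

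Suppose the client keeps either one hub cursor from each gadget or all hub cursors of one gadget, dropping the others on receipt. In both cases $\Lambda^*=O(\delta d)$.

From each gadget, select the hub cursor that reaches the most payloads of that gadget in the final memory. The selected cursors together reach $O(\sigma\delta d)$ payloads, and different gadgets have different payloads. So in some gadget every hub cursor reaches at most $sd$ of that gadget's payloads, where $s=O(\sigma)$.

If $s>d$, then $\sigma=\Omega(d)$. Otherwise, by Lemma 11, the cursors of that gadget reach $\Omega(\delta d^2/\sigma)$ cells. Keeping just those cursors shows that this is $O(\sigma\delta d)$. In either case $\sigma=\Omega(\sqrt d)=\Omega(P^{1/30})$. ∎

Parts (a) and (b) also hold if the space bound has an additive term polynomial in $P$, with a larger polynomial bound on the length in (b). Increase $d$ until it exceeds that term. Every upper bound on $\Lambda$ used above is at least $d$, so the term only changes $\sigma$ to $\sigma+1$.

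## B Time and Space Bounds for General Implementations

**Proof of Theorem 6.** Given an instance of pair reachability, set $P=\lceil m^\gamma\rceil$. Choose the constant $0<\gamma\le1$ small enough that both additive terms are $O(m)$.

A *run* starts a fresh copy of the implementation, builds the DAG, and performs $R\le P$ tests involving at most $P$ pairs in total, counted with repetition. It consists of $O(Rm)$ operations and takes $\tilde O(RP^\beta m)$ time.

Suppose that no tested pair is connected. The snapshot for $(u,v)$ contains a pointer into a parcel only at $v$, so its cursor reaches no parcel. At most one parcel is then live at any time, and $\Lambda^*=O(m)$. The run therefore stays within a known bound of $S=\tilde O(P^\alpha m)$ words. If a run ever exceeds $S$ words, we stop and correctly answer yes.

*(a)* Let $\eta=(1-\alpha-\beta)/2$ and $R=\lceil P^{\alpha+\eta}\rceil$. Divide the pairs into blocks of at most $P$. Divide each block into $R$ groups of $O(P/R)$ pairs. For each block, perform a run with one test per group, using distinct integers as payloads.

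If the run stays within $S$ words, scan its memory for the parcels all of whose payloads occur there. There are at most $S/m$ of them. A group containing a connected pair has a live parcel, which is among these because the implementation is verbatim. Check the pairs of these groups by direct searches, in time
$$O\big((S/m)(P/R)\,m\big)=\tilde O(P^{1-\eta}m).$$
The run and the scan also take $\tilde O(P^{\alpha+\eta+\beta}m)=\tilde O(P^{1-\eta}m)$ time. There are $O(m/P)$ blocks, so the total is $\tilde O(m^2/P^\eta)$.

*(b)* Let $\eta=(1-2\alpha-\beta)/3$ and $R=\lceil P^{\alpha+\eta}\rceil$. Divide the pairs into blocks of at most $\lfloor P/R\rfloor$. For each block, perform a run that tests the whole block $R$ times. Use independent random bits as the payloads of the parcels. Answer yes exactly when some run exceeds $S$ words.

If a block contains a connected pair, all $Rm$ random bits of its run can be read back through the cursors. The final memory and the cursors therefore determine these bits. There are only $2^{O((S+P)\log m)}$ such states within $S$ words, and $(S+P)\log m=o(Rm)$. So the run exceeds $S$ words with probability $1-o(1)$.

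There are $O(mR/P)$ blocks. The total time is $\tilde O(m^2R^2P^{\beta-1})=\tilde O(m^2/P^\eta)$.

In both cases we obtain time $O(m^{2-\varepsilon})$ with $\varepsilon=\gamma\eta/2$.

It remains to reduce $k$-cycle detection to pair reachability, using colour coding [3]. Colour the vertices independently and uniformly from $\mathbb Z_k$, and keep only edges from colour $i$ to colour $i+1$. Split each vertex of colour $0$ into a source with its outgoing edges and a sink with its incoming edges, and make these two a pair. The result is a DAG, in which a connected pair gives a simple $k$-cycle of the input. Any fixed $k$-cycle gives a connected pair with probability at least $k^{-k}$. Thus $O(k^k)$ repetitions detect $k$-cycles in $O(m^{2-\varepsilon})$ time for every fixed $k$, with the same $\varepsilon$. ∎

## C Correctness and Analysis of the Collector

As in [22], a write appends a version and a cursor selects a version by its timestamp. Reads are therefore correct as long as no live version is discarded. We assume inductively that all live versions are stored at the start of a phase.

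The size is at most $\lambda$ at that point, and each operation adds at most three. So it is at most $4\lambda$ at the end of the phase. Because of renumbering, all stored times are $O(\lambda)$, and they can be bucket sorted in $O(\lambda)$ time.

### C.1 Arbitrary Heaps

**Lemma 12.** *The retire step can be performed in $O(\lambda)$ time. Afterwards, the size is at most $H$ and all live versions are stored.*

*Proof.* Consider the nodes attached at the start of the phase or allocated during it, and those of their versions that were current at some time in the phase. All these versions are stored. Within the phase, let $a(x)$ be the last time $x$ is attached. Let $h(x)$ be the last time a handle to $x$ is held, or $-\infty$ if there is none, and let $\ell(v)$ be the last time version $v$ is current. We claim that $a(x)$ is the maximum of
$$\min\{h(y),\ell(v_1),\dots,\ell(v_k)\}$$
over all nodes $y$ and all paths $v_1,\dots,v_k$ of such versions from $y$ to $x$.

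A path from a handle to $x$ at time $a(x)$ shows that the maximum is at least $a(x)$. For the converse, suppose version $v$ leads from $y$ to $x$, with $a(y)\ge s$ and $\ell(v)\ge s$. Let $s'$ be the later of $s$ and the time $v$ was created. Node $y$ was attached when $v$ was created and at time $a(y)$, hence also at $s'$. Since $v$ is current at $s'$, we get $a(x)\ge s$. Induction along the path proves the claim.

These bottleneck values are computed by Dijkstra's algorithm, with one bucket for each time in the phase, in $O(\lambda)$ time. After the intervals are cut off, a version's interval contains an active time exactly when the version is needed. Every live version is needed. ∎

**Lemma 13.** *A complete sweep marks exactly the live versions and performs at most $F$ cleanings. A sweep that performs $c$ cleanings takes $O(\lambda+c)$ time.*

*Proof.* We maintain the following invariant after processing each time $\tau$: for every clean node, both of its versions at $\tau$ are marked, and their non-null targets are clean.

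On moving to the next time, the backward propagation removes every clean node that can reach a version whose interval has ended. The remaining clean nodes satisfy the invariant at the new time. The forward search visits only nodes with a view at that time. Their versions are live, and hence stored. When the search ends, the invariant holds and the nodes of all references with that time are clean. So every version visible from those references is marked.

Suppose $x$ is cleaned at $\tau$ and again at $\tau'>\tau$. It became unclean in between, so the interval of some version reachable from $x$ at $\tau$ ends before $\tau'$. If the views $(x,\tau)$ and $(x,\tau')$ were equivalent, that version would still be current at $\tau'$. Its node would also be attached at $\tau'$, being reachable from $x$. Its interval would then contain $\tau'$, a contradiction. Thus distinct cleanings belong to distinct equivalence classes.

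For the time bound, process the sorted interval endpoints to keep track of each field's version at the time being visited. When a node is cleaned, add it to a doubly-linked predecessor list at each of its targets. Remove these entries when it becomes unclean. Every step of either search is then charged to a reference, an interval endpoint or a cleaning. ∎

**Proof of Theorem 7.** By Lemmas 12 and 13, no live version is discarded, and a phase of $\lambda$ operations costs $O(t\lambda)$ time. The space is $O(\lambda)$.

Suppose the resize step raises $\lambda$ to $\lambda'\le4\lambda$. Lemma 12 gives $\lambda'\le H^*$. If the sweep completed, then $\lambda'=\Lambda\le\Lambda^*$. If it was abandoned, then $F>t\lambda$, so $\lambda'<4F^*/t$. Hence we always have
$$\lambda\le\min\big\{H^*,\ \max\{\Lambda^*,4F^*/t\}\big\}.$$
The bound on peak blow-up follows from $F^*\le(P+1)\Lambda^*$. ∎

### C.2 Heaps of Bounded Treewidth

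We use Bodlaender's theorem [9]: for fixed $w$, a tree decomposition of width at most $w$ can be found in linear time for any graph that has one. Deleting and contracting edges does not increase treewidth.

**Lemma 14.** *Fix $w$. Given a directed graph of treewidth at most $w$ with $k\ge1$ terminals, one can delete and contract edges, in linear time, to obtain a graph with $O(k)$ edges. One terminal reaches another in the original graph if and only if the same holds for their images.*

*Proof.* Contract the strongly connected components, and delete loops and parallel edges. This gives a DAG, and we call the images of the terminals its terminals. Compute a rooted binary tree decomposition of width at most $w$. Select the root and one bag containing each terminal, and close this selection under lowest common ancestors. There are $O(k)$ selected bags. The other bags form $O(k)$ components, each adjacent to at most two selected bags.

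Assign every edge to a bag containing both of its endpoints. Keep the $O(k)$ edges assigned to selected bags. The edges assigned to one component form a *piece*. Its *boundary* consists of its vertices that lie in the adjacent selected bags, so it has at most $2w+2$ vertices. Its other vertices are not terminals and have no edges outside the piece. It therefore suffices to preserve reachability between the boundary vertices within each piece.

Order the outgoing edges of each vertex. For each ordered pair of boundary vertices connected within the piece, keep the lexicographically first path between them. One backward search followed by a greedy walk finds this path. Delete all other edges of the piece.

In a DAG, every subpath of a lexicographically first path is itself lexicographically first between its ends. Moreover, two paths visit their common vertices in the same order. Any two kept paths therefore intersect in at most one subpath. A non-boundary vertex with in-degree or out-degree greater than one is an end of such an intersection. There are $O(1)$ kept paths, so there are $O(1)$ such vertices, and all degrees are $O(1)$.

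Finally, eliminate each non-boundary vertex of in-degree and out-degree one by contracting one of its edges. This leaves $O(1)$ edges per piece. ∎

**Proof of Theorem 8.** After the retire step, the edges present at any active time form a subgraph of the attached heap at that time, with leaves added for null pointers. This graph has treewidth at most $w$.

A call for a range $I$ deletes and contracts only edges that are present throughout $I$. At each time in $I$, the graph passed to the recursive calls is therefore a minor of the graph received. So every call can apply Lemma 14 to its permanent edges. Isolated vertices that hold no reference are discarded, and a call with no terminals returns immediately.

Within a call, say that an edge is live if, at some time in $I$ when it is present, its tail is reachable from a reference with that time. We show by induction that each call finds exactly its live edges. Compression preserves reachability between terminals at every time in $I$. Hence a temporary edge is live exactly when it is live in one of the two recursive calls. When $|I|=1$, there are no temporary edges.

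Now consider a live permanent edge, and the last temporary edge, if any, on a path leading to it. Its tail is reachable through permanent edges from a reference or from the head of a live temporary edge. Conversely, any such path of permanent edges exists throughout $I$, so it extends the path that makes that temporary edge live, or starts at the reference's own time. The final search therefore finds exactly the live permanent edges. All live versions are stored, so the top-level call marks exactly the live versions.

Let $k_I$ be the number of temporary edges and references in the call for $I$. By Lemma 14, each of its recursive calls receives a graph of size $O(k_I)$. An original edge is temporary in at most two ranges at each depth, and a reference belongs to one. Edges produced by compression are permanent in all deeper calls. Each of the $O(\log P)$ depths thus takes $O(\lambda)$ time.

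For the space, process the recursion so that each call compresses all edges that have become permanent before it recurses, as described. A call holds a graph of size $O(k_J)$, where $J$ is its parent's range. To make these sizes decrease along the stack, alternate two ways of halving. At even depths, split the range into halves by the number of active times. At odd depths, split it at the weighted median time, where a time's weight is the number of interval endpoints and references at it. This gives the times before the median, the median itself, and the times after it.

The arguments above hold for any such partition into subranges, and the depth remains $O(\log P)$. Now $k_I$ is at most the total weight of $I$, a single-time range does not recurse, and the weight of every other range halves at least once every two depths. The graphs on the stack therefore have total size $O(\lambda)$.

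A phase costs $O(\lambda\log P)$ time and $O(\lambda)$ space. Every collection leaves a store of size exactly $\Lambda$, so $\lambda\le\Lambda^*$. ∎
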